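# How Accurately Can a Residual Direction Be Certified?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Gaussian record in which a rank-one anomaly of varying strength is added to an unknown background covariance. The dimension is proportional to the record length. The basic example is an analysis window paired with a quiet or contaminated reference. For every well-conditioned background spectrum, and every position of the anomaly in that spectrum, we find the exact limiting accuracy with which its direction can be estimated or certified. This accuracy is positive if and only if a product of two $\chi^2$ divergences exceeds one. The impossibility result covers all estimators, even those that know the instance up to rotation. A single polynomial-time procedure attains the limit with a certificate valid at every sample size. It needs neither model parameters nor a label saying which rows are the reference. The generalised-eigenvalue threshold is strictly suboptimal unless the instance satisfies one scalar identity. The main tool is a new inequality showing that Wishart eigenvectors are locally Haar distributed at exponential scale.

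## 1 Introduction

An analyst who reports a residual direction needs to know how close it is to the truth. An analyst who abstains needs to know whether another method could have done better. Both need the best accuracy that the record supports.

Anonymous (2026) poses this certification problem for an analysis covariance $C+\beta vv^\top$ and a reference covariance $C+\varepsilon\beta vv^\top$, observed through $T$ and $T_c$ samples in dimension $n$. That paper's Contrast Audit Procedure (CAP) certifies a direction when a spike guard and a whitened-gap guard both exceed concentration radii. These conditions are only sufficient. For $C=I$, $\beta=2$ and $\varepsilon=0$, its planning table asks for more than 60,000 samples per dimension. We show that the asymptotic requirement in this case is $T>n/4$, and we give the exact answer for general $C$.

**Table 1: Asymptotic conditions for certification.** The divergences are defined in §2.

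| Evidence | Condition | Status |
|---|---|---|
| Spike alone | $(1-\varepsilon)^2\beta^2>(1/T+1/T_c)\operatorname{tr}C^2$ | sufficient |
| Whitened gap alone | $\chi^2_{\rm time}\,(T+T_c-n)>n$ | sufficient |
| Whole record | $\chi^2_{\rm time}\,\chi^2_{\rm spec}>1$ | **necessary and sufficient** |

**Related work.** For a white background, the threshold and accuracy of PCA are classical (Baik et al., 2005; Paul, 2007). Leeb & Romanov (2021) and Zhang & Mondelli (2024) treat known coloured backgrounds. For an estimated background, Nadakuditi & Silverstein (2010) locate the generalised-eigenvalue threshold, and Johnstone & Onatski (2020) study tests based on those eigenvalues. The closest estimation result is that of Gavish et al. (2022), who find the eigenvector angles and the optimal shrinkage after whitening by a reference sample. Contrastive PCA (Abid et al., 2018) and ridge-regularised largest roots (Li, 2025) are other specific procedures.

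For rotationally invariant noise, information limits have been predicted by the replica method (Barbier et al., 2024; Chen et al., 2026), and optimality has been proved within a class of iterative algorithms (Dudeja et al., 2024).

We borrow several ideas. Our centred iteration and its scalar recursion are those of orthogonal and vector approximate message passing (Ma & Ping, 2017; Rangan et al., 2019). Identifying a source from its changing variance is standard in source separation (Pham & Cardoso, 2001). Du et al. (2026) also adapt to unknown parameters by searching over spectral statistics.

**Research gap.** These works assume a known background, restrict the procedure, or use non-rigorous calculations. To our knowledge, none proves the best possible accuracy at a given unknown background.

**Our contributions.** **(1)** We define an explicit accuracy $\rho_\star$ and find when it is positive (§2). **(2)** We prove that no estimator exceeds it (§3). **(3)** We construct a small subspace that captures it (§4). **(4)** We turn that subspace into an honest, adaptive certificate (§5). **(5)** We show that either guard alone, with the right cutoff, is sufficient and that neither is necessary (§6). All proofs are in Appendix A.

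## 2 Problem formulation: time and spectral profiles

We observe independent vectors
$$X_t\sim\mathcal N(0,\;C+\beta_t vv^\top),\qquad t=1,\dots,N,\tag{1}$$
where $C\succ0$, the unit vector $v\in\mathbb R^n$ and the strengths $\beta_t\ge0$ are unknown. In the *two-window case*, $N=T+T_c$, and $\beta_t$ equals $\beta$ on the first $T$ rows and $\varepsilon\beta$ on the rest.

**Definition 2.1 (Honest certificate).** A certificate is a data-dependent unit vector $\hat v$ together with a number $\hat\rho\ge0$. It is *honest* at level $\alpha$ if $\Pr\{\langle\hat v,v\rangle^2\ge\hat\rho\}\ge1-\alpha$ in every model (1). The value $\hat\rho=0$ means abstention.

The pooled, or same-record, covariance is $\Gamma=C+(N^{-1}\sum_t\beta_t)vv^\top$.

**Assumption 2.1 (Proportional regime).**

- As $N\to\infty$, $n/N\to c\in(0,\infty)$, and $L^{-1}I\preceq C\preceq LI$ for a fixed $L$.
- The strengths are $\beta_t=b(t/N)$, where $b:[0,1]\to[0,\infty)$ is Riemann integrable and not almost everywhere constant.
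- The eigenvalue distribution of $\Gamma$ converges to $\nu$, and the spectral measure of $\Gamma$ in direction $v$ converges to $\nu_v$.

The last condition always holds along subsequences. Outliers, spectral gaps and alignment of $v$ with background axes are all allowed. A constant $b$ must be excluded, since the record then has the law of the pure background $\Gamma$.

**The time profile.** Put $\bar b=\int b$ and
$$\theta=\Big(\int t^{-1}d\nu_v(t)\Big)^{-1},\qquad e(s)=1+\frac{b(s)-\bar b}{\theta}.$$
By Sherman–Morrison, $\theta=\bar b+1/Q$ with $Q=\lim v^\top C^{-1}v$. Hence $e$ is a probability density bounded away from zero and infinity. The *time pair* is $(\sigma_{\rm time},\mu_{\rm time})=(e(s)ds,ds)$, and
$$\chi^2_{\rm time}=\chi^2(\sigma_{\rm time}\|\mu_{\rm time})=\operatorname{Var}(b)/\theta^2 .$$
Here $\chi^2(\sigma\|\mu)=\int(d\sigma/d\mu)^2d\mu-1$, with value $\infty$ unless $\sigma\ll\mu$.

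**The spectral profile.** Let $\mu$ be the Marchenko–Pastur law whose Stieltjes transform $m=m(z)\in\mathbb C^+$ solves
$$z=-\frac1m+c\int\frac{t\,d\nu(t)}{1+tm},\qquad z\in\mathbb C^+.$$
Define a probability measure $\sigma$ on $(0,\infty)$ and a function $F\in L^2(\sigma)$ by
$$\int\frac{d\sigma(x)}{x-z}=\theta m\int\frac{d\nu_v(t)}{t(1+tm)},\qquad \int\frac{\sqrt x\,F(x)\,d\sigma(x)}{x-z}=\sqrt\theta\,m\int\frac{d\nu_v(t)}{1+tm}.\tag{2}$$
Lemma A.2 shows that both exist. The measure $\sigma$ describes how the anomaly's time series spreads over the principal components of the pooled record. The function $F$ converts that time series into a direction. The *spectral pair* is $(\sigma,\mu)$, and $\chi^2_{\rm spec}=\chi^2(\sigma\|\mu)$.

**The optimal accuracy.** Write $\mu(f)=\int f\,d\mu$. For $\gamma>0$, set
$$r_\gamma=\frac{d\sigma}{d(\mu+\gamma\sigma)}\in[0,1/\gamma],\qquad \Psi_{\rm spec}(\gamma)=\frac1{\mu(r_\gamma)}-1-\gamma .$$
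Define $\Psi_{\rm time}$ in the same way from the time pair, and let $H=\Psi_{\rm time}\circ\Psi_{\rm spec}$.

**Proposition 2.1 (Threshold).** *The ratio $H(\gamma)/\gamma$ decreases strictly and continuously from $\chi^2_{\rm time}\chi^2_{\rm spec}$ to zero. Thus $H$ has a positive fixed point $\gamma_\star$, necessarily unique, if and only if*
$$\chi^2_{\rm time}\,\chi^2_{\rm spec}>1.\tag{3}$$
*In that case*
$$\rho_\star:=\int\gamma_\star r_{\gamma_\star}F^2\,d\sigma>0.\tag{4}$$

When (3) fails, we set $\gamma_\star=\rho_\star=0$.

## 3 No procedure exceeds the optimal accuracy

A bound at a single instance must exclude the estimator that simply outputs $v$. We therefore hide the coordinate system and reveal everything else.

**Theorem 3.1 (Instance-wise limit).** *Under Assumption 2.1, let $O$ be Haar distributed on $O(n)$ and generate the record from $(OCO^\top,Ov,b)$. Let $\hat v$ be any unit-vector estimator. It may be randomised and may use $C$, $v$ and $b$, but not $O$. For every $\eta>0$,*
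$$\Pr\{\langle\hat v,Ov\rangle^2>\rho_\star+\eta\}\to0 .$$
*Consequently, every honest certificate has $\Pr\{\hat\rho>\rho_\star+\eta\}\le\alpha+o(1)$.*

For rotation-equivariant procedures, including PCA, contrastive PCA and CAP, these conclusions hold at the instance $(C,v,b)$ itself.

The difficulty is that the unknown rotation has order $n^2$ parameters and an intractable posterior. The next theorem lets us avoid computing that posterior. It compares the coordinates of fixed vectors in the sample eigenbasis with their random rotations inside narrow spectral bands.

**Theorem 3.2 (Local Haar inequality).** *Let $A$ be a symmetric $n\times n$ matrix with $\|A\|\le L$, let $\Lambda$ be diagonal with entries in $[0,L]$, and let $n\le LN$. Suppose $V\in O(n)$ has density proportional to $\exp(N\operatorname{tr}AV\Lambda V^\top)$ with respect to Haar measure.*

*Partition $\mathbb R$ into intervals of length $\delta\le1/2$, and group the coordinates into blocks according to the interval containing $\Lambda_{ii}$. Let $R$ be independent of $V$ and block diagonal, with independent Haar blocks.*

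*There are a constant $L'$, depending only on $L$, and an event $\mathcal G$ with $\Pr(\mathcal G^c)\le L'\delta^{-1}e^{-\delta N}$, such that*
$$\mathbb E\big[\psi(V^\top W)\mathbf 1_{\mathcal G}\big]\le\exp\!\big(L'N\sqrt\delta\log(1/\delta)\big)\;\mathbb E\,\psi(RV^\top W)$$
*for every $W\in\mathbb R^{n\times2}$ and every measurable $\psi\ge0$.*

No spacing or edge regularity is required of either spectrum.

## 4 The pooled record locates the direction

Let $Y$ have rows $X_t^\top/\sqrt N$, and put $S=Y^\top Y$ and $K=YY^\top$. Write $\tau$ for the normalised trace and $M^\circ=M-\tau(M)I$. For polynomials $f,g,\Phi$, define
$$A=f(K)^\circ,\qquad B=\operatorname{diag}\big(g(t/N)\big)^\circ,\qquad Z=\Phi(S)Y^\top(BA)^{k}B,\tag{5}$$
where $k=\lceil\sqrt{\log N}\rceil$. Let $\mathcal V(f,g,\Phi)$ be the span of the leading $\min(n,\lceil N/\log^2N\rceil)$ left singular vectors of $Z$.

**Theorem 4.1 (A small optimal subspace).** *Under Assumption 2.1, for every $\eta>0$ there are fixed polynomials $f,g,\Phi$ with rational coefficients such that*
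$$\Pr\big\{\|\operatorname{Proj}_{\mathcal V(f,g,\Phi)}v\|^2\ge\rho_\star-\eta\big\}\to1 .$$
*This remains true if $o(N)$ prespecified rows are deleted before forming (5).*

Since the subspace has dimension $o(N)$, a vanishing fraction of held-out rows suffices to find the best direction in it.

## 5 An optimal audit procedure

Enumerate the triples of rational polynomials in order of description length.

**Algorithm 1.** The inputs are $X_1,\dots,X_N$ and $\alpha$. Abstain if $N<5$.

1. **Split.** Put $l=\lceil\log N\rceil+3$ and $h=\lfloor N/l\rfloor$. For $j=1,2,3$, hold out the rows $X_{j,i}=X_{j+(i-1)l}$, $1\le i\le h$.
2. **Reduce.** From the remaining rows, compute $\mathcal V(f,g,\Phi)$ for the first $N$ triples.
3. **Select.** For $1\le i_0\le h$, form the contrasts
$$\hat\Delta_{j,i_0}=\frac1h\sum_{i=1}^h\Big(\mathbf 1\{i\le i_0\}-\frac{i_0}h\Big)X_{j,i}X_{j,i}^\top .$$
Let $(\hat v,\hat\imath)$ maximise $|x^\top\hat\Delta_{1,i_0}x|$ over $i_0$ and over unit vectors $x$ in the union of the subspaces.
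4. **Bound the noise.** Put $q=\alpha^2/(49\mathrm e)$. For $j=2,3$, set
$$u_j=\hat\Delta_{j,\hat\imath}\,\hat v,\qquad \hat J_j=q^{-2}\max_i\langle X_{j,i},\hat v\rangle^2\;\Big\|\frac1h\sum_iX_{j,i}X_{j,i}^\top\Big\|.$$
5. **Report** $\hat v$ and
$$\hat\rho=\frac{\prod_{j=2,3}\Big(|\langle\hat v,u_j\rangle|-\sqrt{14\hat J_j/(\alpha h)}\Big)_+}{|\langle u_2,u_3\rangle|+\sqrt{28\hat J_2\hat J_3(h+n)/(\alpha h^2)}}.$$

The algorithm uses polynomially many matrix products and spectral decompositions.

**Theorem 5.1 (Guarantees).**

*(i) Algorithm 1 is honest at level $\alpha$ for all $n$, $N$, $C\succ0$, $v$ and $(\beta_t)$. If $\beta_t$ is constant, it abstains with probability at least $1-\alpha$.*

*(ii) Under Assumption 2.1, both $\langle\hat v,v\rangle^2$ and $\hat\rho$ are at least $\rho_\star-o_P(1)$.*

Call the direction *certifiable* if, in the setting of Theorem 3.1, some honest certificate stays above a positive constant with probability tending to one. Assumption 2.1 is invariant under rotation, so Theorems 3.1 and 5.1 combine as follows.

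**Corollary 5.1 (Exact certification limit).** *Under Assumption 2.1, the direction is certifiable if and only if $\chi^2_{\rm time}\chi^2_{\rm spec}>1$. The best attainable squared cosine and the best certifiable squared cosine both equal $\rho_\star$.*

Knowing $b$, including which rows are quiet, therefore brings no asymptotic gain. This is consistent with the same-record impossibility theorem of Anonymous (2026), which concerns rules that see one covariance matrix and not the ordered rows.

## 6 Consequences for the two guards

Let $t_j=\int t^j\,d\nu(t)$.

**Corollary 6.1 (Each guard is one test function).** *We always have $\chi^2_{\rm spec}\ge\theta^2/(ct_2)$. If $c<1$, we also have*
$$\chi^2_{\rm spec}\ge\frac{1-c}{c}+\frac{\big(\theta-(1-c)t_1\big)^2}{c\big(t_2-(1-c)t_1^2\big)}.\tag{6}$$

**The spike guard.** By the first bound, $\operatorname{Var}(b)>ct_2$ suffices. For two windows, this is the first row of Table 1.

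**The gap guard.** Suppose $T/N\to p$, and let $\delta_\star=(1-\varepsilon)\beta Q/(1+\varepsilon\beta Q)$ be the whitened gap of Anonymous (2026). Then
$$\chi^2_{\rm time}=\frac{p(1-p)\delta_\star^2}{(1+p\delta_\star)^2}.$$
The first term of (6) gives the second row of Table 1. With $c_1=\lim n/T$ and $c_2=\lim n/T_c<1$, that row rearranges to
$$\delta_\star>\frac{c_2+\sqrt{c_1+c_2-c_1c_2}}{1-c_2}.$$
This is the generalised-eigenvalue threshold of Nadakuditi & Silverstein (2010). By the second term of (6), the exact requirement on $\chi^2_{\rm time}$ is strictly weaker whenever $\theta\ne(1-c)t_1$.

**Corollary 6.2 (A background that happens to be white).** *If $C=I$, the direction is certifiable if and only if $\int b^2>c$. For two windows and any fixed $\varepsilon\in[0,1)$, the condition is*
$$\lim\beta^2(T+\varepsilon^2T_c)/n>1 .$$

Algorithm 1 reaches this threshold without being told that the background is white. Here contamination lowers the threshold, even though it shrinks the whitened gap.

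**Table 2: Critical $\beta$ for $C=I$ and $T=T_c=2n$.** The values come from the formulas above.

| $\varepsilon$ | Generalised eigenvalue | Spike condition | Exact threshold |
|---|---|---|---|
| 0 | 2.73 | 1.00 | 0.71 |
| 0.2 | 10.77 | 1.25 | 0.69 |
| 0.5 | $\infty$ | 2.00 | 0.63 |

## 7 Conclusion and future work

Certification is governed by how unevenly the anomaly is spread over time and over the pooled spectrum. The product of the two divergences gives the threshold, and (4) gives the accuracy. Neither honesty nor adaptation has an asymptotic cost.

The results assume Gaussian rows, a rank-one anomaly, and a background that is independent across time and does not drift. They do not address detection without a direction. Algorithm 1 has conservative constants, and we make no claim about its power at moderate sample sizes. Practical versions, higher rank and dependent backgrounds remain to be studied.

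## A Detailed proofs

**Proof map.** Section A.1 collects shared lemmas, and A.2 proves Proposition 2.1. Sections A.3–A.5 prove the impossibility result. Sections A.6–A.7 prove attainability, and A.8 proves the corollaries. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the nuclear norm.

### A.1 Shared lemmas

**Lemma A.1 (Scalar identities).** *Let $\sigma$ and $\mu$ be distinct probability measures that are not mutually singular. Define $r_\gamma$ and $\psi=\Psi(\gamma)$ as in §2, and put $f_\gamma=(1+\gamma+\psi)r_\gamma-1$. Then $\psi>0$ and*
$$\mu(f_\gamma)=0,\qquad\gamma\sigma(f_\gamma)=\psi,\qquad\gamma^2\operatorname{Var}_\sigma(f_\gamma)+\gamma\mu(f_\gamma^2)=\psi.\tag{7}$$
*Moreover, over bounded $f$ with $\mu(f)=0$ and $\sigma(f)\ne0$,*
$$\frac{\gamma}{\Psi(\gamma)}=\min_f\frac{\gamma\operatorname{Var}_\sigma(f)+\mu(f^2)}{\sigma(f)^2}.\tag{8}$$

*Proof.* The first identity is the definition of $\psi$. The second follows from $\int r_\gamma\,d(\mu+\gamma\sigma)=1$. If $\mu(f)=0$, then
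$$\int ff_\gamma\,d(\mu+\gamma\sigma)=(1+\psi)\sigma(f).$$
Taking $f=f_\gamma$ gives the third identity. Thus $\psi\ge0$, and $\psi=0$ would force $f_\gamma=0$ and $\sigma=\mu$. Applying Cauchy–Schwarz to the same display gives (8), with equality at $f_\gamma$. ∎

**Decomposition of the record.** Put
$$\theta_N=(v^\top\Gamma^{-1}v)^{-1},\qquad w=\sqrt{\theta_N}\,\Gamma^{-1}v,\qquad y=Yw .$$
Let $E$ be diagonal with entries $1+(\beta_t-N^{-1}\sum_s\beta_s)/\theta_N$. These equal $e(t/N)+o(1)$ uniformly in $t$. Computing covariances gives
$$Y=Y_0+\sqrt{\theta_N}\,yv^\top,\qquad y\sim\mathcal N(0,E/N),\tag{9}$$
where $Y_0$ is independent of $y$ and has i.i.d. $\mathcal N(0,(\Gamma-\theta_Nvv^\top)/N)$ rows.

Call this law $P$. Let $P_0$ be the law with $E$ replaced by $I$, under which the $X_t$ are i.i.d. $\mathcal N(0,\Gamma)$. Then
$$\frac{dP}{dP_0}=\ell(y):=(\det E)^{-1/2}\exp\Big(\tfrac N2\,y^\top(I-E^{-1})y\Big).$$

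Write $Y=UDV^\top$, with $U\in O(N)$, $V\in O(n)$ and $\Lambda=D^\top D=\operatorname{diag}(\lambda_i)$. Under $P_0$ we may take $U$ Haar and independent of $(\Lambda,V)$. Given $\Lambda$, the matrix $V$ has density proportional to $\exp(-\frac N2\operatorname{tr}\Gamma^{-1}V\Lambda V^\top)$. Both facts follow by changing measure from a standard Gaussian matrix. We realise $P$ on the same space through the density $\ell$.

Let $a=\Lambda^{1/2}V^\top w$. We identify $a$ with $U^\top y$ by adding or deleting zero coordinates.

For any fixed nonzero $a\in\mathbb R^N$ and Haar $U$,
$$\mathbb E_U\,\ell(Ua)\le\exp\Big(\tfrac N2\big(|a|^2-1-\log|a|^2\big)\Big).\tag{10}$$
To see this, apply $\mathrm e^{-x}\le1/(\mathrm ex)$ at $x=a^\top U^\top E^{-1}Ua$. Then use the volume identity $\mathbb E(u^\top E^{-1}u)^{-N/2}=(\det E)^{1/2}$ for a uniform unit vector $u$.

The left side of (10) is the likelihood ratio of $(\Lambda,V)$, and $|a|^2=1+O_P(N^{-1/2})$ under $P$. So events determined by $(\Lambda,V)$ whose $P_0$-probability vanishes also have vanishing $P$-probability. We refer to this as *contiguity*.

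**Lemma A.2 (Spectral limits).** *The objects in (2) exist. The measures $\sigma$ and $\mu$ are distinct and not mutually singular. There are a constant $L_1$ and a measure $\zeta$ such that $\|S\|\le L_1$ with probability tending to one and, for continuous $f$, in probability,*
$$\tau(f(K))\to\mu(f),\qquad y^\top f(K)y\to\sigma(f),$$
$$\sum_if(\lambda_i)a_i(V^\top v)_i\to\sigma(fF),\qquad v^\top f(S)v\to\sigma(fF^2)+\zeta(f).$$
*Furthermore, $0\le\zeta\le L_1\mu^+$, where $\mu^+=\mu+(c-1)\delta_0$ is the limit of $N^{-1}\sum_{i\le n}\delta_{\lambda_i}$.*

*Proof.* By contiguity we may work under $P_0$. The norm bound and the first limit are standard. The isotropic Marchenko–Pastur law (Bai et al., 2007; Rubio & Mestre, 2011) states that, for bounded deterministic $u,u'$ and $z\in\mathbb C^+$,
$$u^\top(S-z)^{-1}u'+z^{-1}u^\top(I+m(z)\Gamma)^{-1}u'\to0 .$$
Hence the $2\times2$ spectral measure of $S$ in the directions $(w,v)$ converges. So does the corresponding measure for $(a,V^\top v)$.

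The latter limit is positive semidefinite. Its entries therefore have the form $\sigma$, $F\sigma$ and $F^2\sigma+\zeta$ with $\zeta\ge0$. Evaluating $w^\top S(S-z)^{-1}w$ and $v^\top S(S-z)^{-1}w$ gives (2). Since $\sum_{\lambda_i\le x}a_i^2\le x|w|^2$, we have $\sigma(\{0\})=0$.

Expanding (2) at infinity gives $\sigma(x)=\mu(x)+\theta$, so $\sigma\ne\mu$. Also,
$$\operatorname{Im}\int\frac{d\sigma}{x-z}=\theta\operatorname{Im}m\int\frac{d\nu_v(t)}{t|1+tm|^2}.$$
The function $m$ extends continuously to $(0,\infty)$, where $\mu$ has a density (Silverstein & Choi, 1995). Thus $\sigma$ has positive density wherever $\mu$ does.

It remains to bound $\zeta$. Put $\hat y=y/|y|$, $\xi_0=Y_0^\top\hat y$ and $S_0=Y_0^\top(I-\hat y\hat y^\top)Y_0$. Then $\xi_0$ is Gaussian, independent of $S_0$, with covariance at most $\Gamma/N$. Moreover,
$$S=S_0+uu^\top,\qquad u=\xi_0+|y|\sqrt{\theta_N}\,v=Sw/|y| .$$
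So for some complex scalar $\varkappa=O_P(1)$,
$$(S-z)^{-1}(v-\varkappa Sw)=-\frac{(S_0-z)^{-1}\xi_0}{|y|\sqrt{\theta_N}}.$$
Up to $o_P(1)$, the squared norm of the left side is
$$\int\frac{d\zeta+|F-\varkappa\sqrt x|^2d\sigma}{|x-z|^2}\ \ge\ \int\frac{d\zeta}{|x-z|^2}.$$
By Chebyshev's inequality and interlacing, the squared norm of the right side is at most $L_1\int|x-z|^{-2}d\mu^++o_P(1)$. This holds for every $z\in\mathbb C^+$, so Stieltjes inversion gives $\zeta\le L_1\mu^+$. ∎

Call a function of $K$ *spectral* and a deterministic diagonal matrix *temporal*. A *word* is an alternating product of traceless matrices of the two kinds. Put $\varphi(M)=\hat y^\top M\hat y$.

On spectral matrices, $(\varphi,\tau)$ converges to the spectral pair by Lemma A.2. On matrices $\operatorname{diag}(g(t/N))$ with $g$ Riemann integrable, it converges to the time pair by (9).

The next lemma is a quantitative form of asymptotic conditional freeness (compare Cébron & Gilliers, 2022). Its proof uses the conditioning method of Bolthausen (2014).

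**Lemma A.3 (Words).** *Let $M=M_1\cdots M_j$ be a word with uniformly bounded factors. Let $x=\hat y$ or, if $M_1$ is temporal, $x=Y\Phi(S)v$ for a fixed polynomial $\Phi$. On $\{\|S\|\le L_1\}$, the quantities*
$$\Big|x^\top M\hat y-(x^\top\hat y)\prod_i\varphi(M_i)\Big|\qquad\text{and}\qquad|\tau(M)|$$
*have expectation at most $\mathrm e^{O(j)}/\sqrt N$.*

*Proof.* We may assume $j\le N/8$, since otherwise the bound is trivial. By (9), the law of $Y$ given $y$ is invariant under left rotations fixing $y$. We may therefore fix $Y$ and replace every temporal factor $B$ by $O^\top BO$, where $O$ is Haar on the stabiliser of $y$.

Insert $I=\hat y\hat y^\top+\Pi$ between adjacent factors and next to the end vectors. The term with no $\Pi$ is the stated product. Each of the other $O(2^j)$ terms is zero or contains a scalar factor which, after rescaling, has the form
$$u^\top O^{\pm1}Z_{i-1}O^{\mp1}\cdots Z_1O^{\pm1}u' .\tag{11}$$
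Here $1\le i\le2j$, the exponents alternate, and $u,u'$ are fixed unit vectors in $y^\perp$. The $Z$'s are compressions to $y^\perp$ whose norm and absolute trace are at most one.

Evaluate (11) from the right, revealing $O$ or $O^{-1}$ on one vector at a time. At each stage $O$ is known between two subspaces and is conditionally Haar between their complements. Let $\epsilon_s$ be the norm of the part of the $s$-th input that lies in the known subspace on its side. Thus $\epsilon_1=0$.

The output is a vector of norm $\epsilon_s$ in the other known subspace, plus a vector $\xi$ that is uniform on a sphere of radius at most one in its complement. That subspace now grows by $\xi$. The next input is $Z_s$ times the output, on the same side. Hence
$$\epsilon_{s+1}\le\epsilon_s+|\operatorname{Proj}_{\rm old}Z_s\xi|+|\xi^\top Z_s\xi|/|\xi| .$$
By the second and fourth moments of the sphere, the last two terms have mean $O(s/\sqrt N)$. The final output has inner product at most $\epsilon_i+|u^\top\xi|$ with $u$. So (11) has mean absolute value $O(j^2/\sqrt N)$, which proves the first claim.

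The same argument allows any fixed bounded end vectors next to temporal factors. For the trace, absorb spectral end factors into those vectors and average over an eigenbasis of $K$. The main terms contribute $\mathrm e^{O(j)}/N$. ∎

**The resulting recursion.** Give a vector $z$ the *state* $(u,s)$, where $u=\langle\hat y,z\rangle$ and $s=|z|^2-u^2$. Suppose $z$ is a combination of $\hat y$ and of vectors $M\hat y$, where each word $M$ begins with a temporal factor. For spectral $A$, Lemma A.3 applied to $z^\top A^\circ z$ gives
$$z^\top Az\approx u^2\varphi(A)+s\,\tau(A).\tag{12}$$
If $A$ is traceless, the lemma also gives $\langle\hat y,Az\rangle\approx u\varphi(A)$. Applying (12) to $A^2$ then shows that $Az$ has state approximately
$$\Big(u\varphi(A),\ \ u^2\big(\varphi(A^2)-\varphi(A)^2\big)+s\,\tau(A^2)\Big).\tag{13}$$
The same holds with the two kinds exchanged. All errors are $N^{-1/2+o(1)}$ in probability, simultaneously over $O(\sqrt{\log N})$ steps.

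Fix $\gamma>0$, and put $\psi=\Psi_{\rm spec}(\gamma)$ and $\gamma'=H(\gamma)$. Let $f_\gamma$ and $g_\psi$ be the functions of Lemma A.1 for the spectral and time pairs. By (7), the limiting maps (13) for $f_\gamma$ and then $g_\psi$ compose to
$$(\gamma,s)\longmapsto\big(\gamma',\ \gamma'+\vartheta(s-\gamma)\big),\qquad\vartheta=\mu(f_\gamma^2)\,\mu_{\rm time}(g_\psi^2)<\gamma'/\gamma.\tag{14}$$
The inequality is strict because $g_\psi$ is not constant and $e>0$, so its variance term in (7) is positive.

### A.2 The threshold (Proposition 2.1)

Apply (8) to the time pair:
$$\frac{\gamma}{H(\gamma)}=\min_g\frac{\gamma\operatorname{Var}_{\sigma_{\rm time}}(g)+\mu_{\rm time}(g^2)\,\gamma/\Psi_{\rm spec}(\gamma)}{\sigma_{\rm time}(g)^2}.$$
By (8), $\gamma/\Psi_{\rm spec}(\gamma)$ is nondecreasing. Its infimum is $1/\chi^2_{\rm spec}$, because $\chi^2(\sigma\|\mu)=\sup_{\mu(f)=0}\sigma(f)^2/\mu(f^2)$.

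If $\mu_{\rm time}(g)=0$, then $\sigma_{\rm time}(g)=-\operatorname{Cov}_{\sigma_{\rm time}}(g,1/e)$. So the ratio $\operatorname{Var}_{\sigma_{\rm time}}(g)/\sigma_{\rm time}(g)^2$ has a positive lower bound independent of $g$. It follows that $\gamma/H(\gamma)$ increases strictly to infinity, with infimum $1/(\chi^2_{\rm time}\chi^2_{\rm spec})$. Continuity follows from dominated convergence.

Finally, $r_\gamma>0$ holds $\sigma$-almost everywhere, and $F\ne0$ by (2). Hence (4) is positive. ∎

### A.3 The local Haar inequality (Theorem 3.2)

Put $M=V^\top AV$. Let $M_k$ be its $k$-th diagonal block, of size $n_k$, and let $\operatorname{osc}M_k=\lambda_{\max}(M_k)-\lambda_{\min}(M_k)$. Write $\Lambda=\Lambda_0+\Delta$, where $\Lambda_0$ rounds each entry to the left endpoint of its interval. Then $\|\Delta\|\le\delta$. Implied constants depend only on $L$.

**Step 1: the diagonal blocks are nearly scalar on average.** Take nonempty blocks $k<k'$ whose left endpoints differ by $t\ge\sqrt\delta$. Let $z,z'$ be fixed unit vectors supported in them, and let $J$ be the reflection exchanging $z$ and $z'$. Then
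$$J\Lambda_0J-\Lambda_0=t(zz^\top-z'z'^\top),\qquad\|J\Delta J-\Delta\|_1\le4\delta .$$
Haar measure is invariant under $V\mapsto VJ$, so $\mathbb E\exp\big(N\operatorname{tr}M(J\Lambda J-\Lambda)\big)=1$. Therefore
$$\mathbb E\exp\big(Nt(z^\top Mz-z'^\top Mz')\big)\le\mathrm e^{4L\delta N}.$$
Apply Markov's inequality on $\delta$-nets of the two spheres. There are at most $(3/\delta)^{n_k+n_{k'}}$ pairs of net points. With probability at least $1-\mathrm e^{-\delta N}$,
$$\lambda_{\max}(M_k)-\lambda_{\min}(M_{k'})\le O(\sqrt\delta)+\frac{(n_k+n_{k'})\log(3/\delta)}{N\sqrt\delta}.\tag{15}$$

Sort the interval indices into residue classes modulo $\lceil\delta^{-1/2}\rceil$. Let $\mathcal G$ be the event that (15) holds for all consecutive nonempty blocks in each class. There are $O(1/\delta)$ such pairs, which gives the bound on $\Pr(\mathcal G^c)$.

Within a class, the sum of the oscillations equals $\lambda_{\max}(M_{\rm last})-\lambda_{\min}(M_{\rm first})\le2L$ plus the left sides of (15). Sum over the classes and use $\sum_kn_k\le LN$. On $\mathcal G$ we obtain
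$$\sum_k\operatorname{osc}M_k=O\big(\delta^{-1/2}\log(1/\delta)\big).\tag{16}$$

**Step 2: moving two vectors requires only low-rank changes.** Fix a block-orthogonal $R$. For $Z\in\mathbb R^{n\times2}$, choose measurably a block-orthogonal $J(Z)$ with $J(Z)Z=RZ$. Each block can be taken to be a product of at most two reflections, one for each column. Define
$$V'=VJ(V^\top W)^\top,\qquad\text{so that}\qquad V'^\top W=RV^\top W .$$

The map $V\mapsto V'$ preserves Haar measure. Indeed, under Haar measure the law of $Z=V^\top W$ is $R$-invariant, and $V$ given $Z$ is uniform on its fibre. Right multiplication by $J(Z)^\top$ carries this uniform law to the uniform law on the fibre over $RZ$.

The matrix $J^\top\Lambda J-\Lambda=J^\top\Delta J-\Delta$ is block diagonal. Each block is traceless, has rank at most four, and has norm at most $2\delta$. Hence
$$\big|\operatorname{tr}AV'\Lambda V'^\top-\operatorname{tr}AV\Lambda V^\top\big|\le4\delta\sum_k\operatorname{osc}M_k .$$
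By (16), for $V\in\mathcal G$ the density at $V$ is at most $\exp(O(N\sqrt\delta\log(1/\delta)))$ times the density at $V'$. Changing variables bounds $\mathbb E[\psi(V^\top W)\mathbf 1_{\mathcal G}]$ by this factor times $\mathbb E\psi(R^\top V^\top W)$. Averaging over $R$ finishes the proof. ∎

### A.4 Two vectors that no estimator correlates with

Call a quantity *observable* if it is a function of $(U,\Lambda,\omega)$, where $\omega$ is independent randomness. It may depend on the deterministic parameters. For a sequence of random vectors $z$, define
$$|z|_*=\inf\big\{\eta:\ P(|\langle x,z\rangle|>\eta)\to0\text{ for every observable sequence with }|x|\le1\big\}.$$
This seminorm is at most the limit in probability of $|z|$. An observable matrix of norm at most $L'$ increases it by a factor of at most $L'$.

For dyadic $\delta$, take nested partitions into intervals $I_k$ of length $\delta$, with $0\in I_0$. Shift them so that no endpoint is zero or an atom of a limiting measure in the proof of Lemma A.2. The limits in that lemma then extend to functions with jumps at the endpoints.

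Put $\sigma_0=0$, $\sigma_k=\sigma(I_k)$ for $k\ne0$, and $\zeta_k=\zeta(I_k)$. Fix $\gamma>0$. Let $r^\delta$ equal $\sigma_k/(\mu(I_k)+\gamma\sigma_k)$ on $I_k$, with $0/0=0$. By martingale convergence and $\sigma(\{0\})=0$, we have $r^\delta\to r_\gamma$ in $L^2(\mu+\sigma)$.

**Lemma A.4.** *Let $z_0=((1+\gamma)I-E^{-1})y$.*

*(a) As bounded continuous $F_1$ tend to $F$ in $L^2(\sigma)$, $\ |V^\top v-F_1(\Lambda)a|_*\to0$.*

*(b) As $\delta\to0$, $\ |y-r^\delta(K)z_0|_*\to0$.*

*Proof.* We choose the parameters in the following order: a small $\eta>0$; a much smaller $\kappa>0$; any $F_1$ with $\|F_1-F\|_{L^2(\sigma)}\le\kappa$; a small $\delta$; and a large $N$. Implied constants depend only on $L$, $c$, $b$ and $\gamma$.

Put $\xi=V^\top v-F_1(\Lambda)a$. Let $\Omega$ be diagonal with value $N\sigma_k/n_k$ on block $k$. Define
$$\hat R=\Omega(I+\gamma\Omega)^{-1},\qquad\Xi=U^\top(I-E^{-1})U .$$
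Then $\|U\hat RU^\top-r^\delta(K)\|\to0$ in probability. It suffices to prove $P(|\mathsf T|>2\eta)\to0$ for the two statistics
$$\mathsf T=\langle x,\xi\rangle\qquad\text{and}\qquad\mathsf T=\langle x,(I-\gamma\hat R)a-\hat R\Xi a\rangle,$$
where $x$ is observable and $|x|\le1$. Both are $O(1)$-Lipschitz in $(a,\xi)$.

**Step 1: rotate within blocks.** Let $\mathcal T$ be the event that $\|\Lambda\|\le L_1$ and that the ratios $n_k/N$ and the block Gram matrices of $V^\top(w,v)$ are within a slowly vanishing tolerance of their limits. Then $P(\mathcal T)\to1$, and $\mathcal T$ is invariant under block rotations.

Apply Theorem 3.2 under $P_0$, conditionally on $\Lambda$. Take $A=-\Gamma^{-1}/2$, $W=(w,v)$, and the test function
$$\mathbf 1_{\mathcal T}\;\mathbb E_{U,\omega}\big[\ell(Ua)\mathbf 1\{|\mathsf T|>2\eta\}\big].$$
By contiguity, $P(\mathcal G)\to1$. In bounding $P(|\mathsf T|>2\eta)$, we may therefore replace $V^\top W$ by its block-Haar rotation. The cost is an additive $o(1)$ and a factor $\exp(O(N\sqrt\delta\log(1/\delta)))$.

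**Step 2: compare with Gaussians.** Fix a value of $(\Lambda,V^\top W)$ in $\mathcal T$. In the definitions of $a$ and $\xi$, freeze $\sqrt x$ and $\sqrt xF_1(x)$ at one point of each interval. The resulting change tends to zero with $\delta$, and the frozen pair transforms exactly by the block rotation. By Lemma A.2, its block Gram matrices $G_k$ satisfy
$$\sum_k\|G_k-\operatorname{diag}(\sigma_k,\zeta_k)\|_1=O(\kappa).$$

Let $a'\sim\mathcal N(0,\Omega/N)$. Independently, let $\xi'$ have independent centred Gaussian coordinates of variance $\zeta_k/n_k$ in block $k$. Since $\zeta\le L_1\mu^+$, these variances are at most $2L_1/N$.

Let $\mathcal N$ be the event that the block Gram matrices $G_k'$ of $(a',\xi')$ satisfy $\sum_k\|G_k'-\operatorname{diag}(\sigma_k,\zeta_k)\|_1\le\kappa$. Its probability is bounded below uniformly in large $N$. Indeed, there are finitely many blocks. If $\zeta_k>0$, then $n_k\to\infty$ and the law of large numbers applies. Otherwise we only need $\chi^2_{n_k}/n_k$ to be near one, which has probability bounded below uniformly in $n_k\ge1$.

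Two matrices of the same size, with Gram matrices $G$ and $G'$, can be orthogonally aligned to squared Frobenius distance
$$\operatorname{tr}G+\operatorname{tr}G'-2\|G^{1/2}G'^{1/2}\|_1\le\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_1 .$$
The last inequality is that of Powers & Størmer (1970). So the rotated pair $(a,\xi)$ can be coupled, within distance $O(\sqrt\kappa)$, to $(a',\xi')$ conditioned on $\mathcal N$. The coupling does not involve $(U,\omega)$. It changes $\log\ell$ by $O(N\sqrt\kappa)$ and $\mathsf T$ by less than $\eta$.

Let $\mathsf Q_\Lambda$ be the product law of $(a',\xi',U,\omega)$, with $U$ Haar, weighted by $\ell(Ua')$. This measure is not normalised. For small $\delta$, we have shown
$$P(|\mathsf T|>2\eta)\le o(1)+\mathrm e^{O(N\sqrt\kappa)}\sup_\Lambda\mathsf Q_\Lambda\big(|\mathsf T|>\eta,\ \big||a'|-1\big|\le2\kappa\big),\tag{17}$$
where the supremum is over the spectra allowed by $\mathcal T$. By (10), for small $t$,
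$$\mathsf Q_\Lambda\big(\big||a'|-1\big|\le t\big)\le\mathrm e^{O(Nt^2)}.\tag{18}$$

**Step 3: Gaussian tails.** For the first statistic, $\xi'$ is independent of $x$ and of the weight. The measure in (17) is therefore at most
$$2\exp\big(-N\eta^2/(4L_1)+O(N\kappa^2)\big).$$

For the second statistic, fix $(U,\omega)$. On the range of $\Omega$, the weighted density of $a'$ is proportional to $\exp(-\frac N2a'^\top\mathsf Ha')$. Here $\mathsf H=\Omega^+-\Xi$, and $\Omega^+$ is the pseudoinverse. The vector $u=\hat Rx$ lies in that range and satisfies
$$\mathsf T=u^\top\mathsf Ha',\qquad|u|\le1/\gamma,\qquad|u^\top\mathsf Hu|=O(1).$$
On $\{\mathsf T>\eta\}$, the translation $a'\mapsto a'-tu$ multiplies the density by at least $\exp(Nt\eta-O(Nt^2))$. It maps $\{||a'|-1|\le t\}$ into $\{||a'|-1|\le t+t/\gamma\}$. Integrate over $a'$, then over $(U,\omega)$, and use (18). Treating both signs of $\mathsf T$ gives
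$$\mathsf Q_\Lambda\big(|\mathsf T|>\eta,\ \big||a'|-1\big|\le t\big)\le2\exp\big(-Nt\eta+O(Nt^2)\big).$$
Take $t$ to be a small constant multiple of $\eta$.

In both cases, the measure in (17) is at most $2\mathrm e^{-c_0N\eta^2}$, with $c_0>0$ independent of $\kappa$, $F_1$ and $\delta$. The right side of (17) thus tends to zero once $\kappa$ is a small multiple of $\eta^4$. ∎

### A.5 The instance-wise limit (Theorem 3.1)

The rotated record is $YO^\top=UD(OV)^\top$, and $OV$ is Haar and independent of $(U,\Lambda,V)$. So $x=(OV)^\top\hat v$ is observable, and $\langle\hat v,Ov\rangle=\langle x,V^\top v\rangle$. We must prove $|V^\top v|_*^2\le\rho_\star$.

Fix $\gamma>\gamma_\star$, and put $\psi=\Psi_{\rm spec}(\gamma)$ and $\gamma'=H(\gamma)<\gamma$. Set
$$A=(1+\gamma+\psi)r^\delta(K)-I,\qquad B=(1+\psi+\gamma')(\psi I+E^{-1})^{-1}-I .$$
Direct substitution gives
$$BAz_0+(\gamma-\gamma')y-z_0=(1+\gamma+\psi)\,B\big(r^\delta(K)z_0-y\big).\tag{19}$$
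By (7), $\tau(A)$ and $\tau(B)$ vanish as $N\to\infty$ and then $\delta\to0$. Define
$$z_{j+1}=B^\circ A^\circ z_j+(\gamma-\gamma')y .$$

Identity (19) and Lemma A.4(b) give $|z_1-z_0|_*\to0$ as $\delta\to0$. Also $z_{j+1}-z_j=(B^\circ A^\circ)^j(z_1-z_0)$, and $B^\circ A^\circ$ is observable and bounded uniformly in $\delta$. Hence, for each fixed $j$,
$$|y-r^\delta(K)z_j|_*\to0\qquad(\delta\to0).\tag{20}$$

Take limits as $N\to\infty$ and then $\delta\to0$. The state of $z_0$ tends to $(\gamma,s_0)$ for some finite $s_0$, because $\sigma_{\rm time}(1/e)=1$. By (14), the state of $z_j$ tends to $(\gamma,s_j)$, where
$$s_{j+1}=\gamma'+\vartheta(s_j-\gamma),\qquad\vartheta<1 .$$
Thus $s_j\le\gamma$ for some fixed large $j$. For bounded continuous $F_1$, (12) now gives
$$|F_1(K)r^\delta(K)z_j|^2\to\int F_1^2r_\gamma^2\,(\gamma^2d\sigma+s_j\,d\mu)\le\int\gamma r_\gamma F_1^2\,d\sigma .$$

By (20), the right side bounds $|F_1(K)y|_*^2$, and hence $|F_1(\Lambda)a|_*^2$. Letting $F_1\to F$ and using Lemma A.4(a), we obtain
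$$|V^\top v|_*^2\le\int\gamma r_\gamma F^2\,d\sigma .$$
Finally, let $\gamma\downarrow\gamma_\star$. Since $0\le\gamma r_\gamma\le1$, dominated convergence gives the limit $\rho_\star$. When $\gamma_\star=0$, we use that $\chi^2_{\rm spec}<\infty$, so that $\sigma\ll\mu$ and $\gamma r_\gamma\to0$ almost everywhere.

The claim about certificates follows from Definition 2.1 and a union bound. ∎

### A.6 The small subspace (Theorem 4.1)

Assume $\rho_\star>0$ and take $\gamma=\gamma_\star$. For $A$ and $B$ as in (5), let $z_j=(BA)^jB\hat y$ have state $(u_j,s_j)$. Provided the limits of $\varphi(A)$ and $\varphi(B)$ are nonzero, (13) gives an affine recursion for $s_j/u_j^2$, with slope
$$\vartheta_N=\frac{\tau(A^2)\tau(B^2)}{\varphi(A)^2\varphi(B)^2}.$$
For $j\le k$ we have $|u_j|=\mathrm e^{O(k)}=N^{o(1)}$. So the errors in this recursion remain $N^{-1/2+o(1)}$.

For the functions $f_\gamma$ and $g_\psi$, (14) shows that the limiting recursion has slope below one and fixed point $1/\gamma$. Its coefficients are continuous under approximation in $L^2(\mu+\sigma)$ and $L^2[0,1]$. We can therefore choose rational polynomials $f,g$ for which $\vartheta_N\to\bar\vartheta<1$ and the limiting fixed point $\bar s$ is arbitrarily close to $1/\gamma$. Then $s_k/u_k^2\to\bar s$ in probability.

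Put $x_N=Z\hat y/u_k$. Lemmas A.2–A.3 and (12) give
$$\langle x_N,v\rangle\to\int\sqrt x\,\Phi F\,d\sigma,\qquad|x_N|^2\to\int x\Phi^2\,(d\sigma+\bar s\,d\mu).$$
If $\sqrt x\,\Phi$ is replaced by $\gamma r_\gamma F$ and $\bar s$ by $1/\gamma$, both integrals equal $\rho_\star$. The function $\gamma r_\gamma F$ lies in $L^2(\mu+\sigma)$ and vanishes at zero, so functions of the form $\sqrt x\,\Phi$ approximate it. We may thus arrange that $|x_N|$ has a positive limit and that its limiting squared cosine with $v$ exceeds $\rho_\star-\eta/2$.

It remains to place $x_N$ near $\mathcal V$. In $\tau((BA)^kB^2(AB)^k)$, repeatedly centre the innermost square and apply the trace bound of Lemma A.3. The result is $\tau(B^2)^{k+1}\tau(A^2)^k$, with error at most $N^{-1/2+o(1)}$. Therefore
$$\|Z/u_k\|_F^2\le O_P(N)\,\vartheta_N^k+N^{1/2+o(1)}=o_P(N/\log^2N).$$
Every singular value of $Z/u_k$ discarded in forming $\mathcal V$ is thus $o_P(1)$. Since $|\hat y|=1$, the distance from $x_N$ to $\mathcal V$ tends to zero.

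Deleting $o(N)$ prespecified rows changes $\Gamma$ by $o(1)$ in norm and changes neither limiting pair. The same proof therefore applies. ∎

### A.7 The audit procedure (Theorem 5.1)

**Honesty.** Condition on the rows used in steps 2 and 3, and put $\rho=\langle\hat v,v\rangle^2$. The contrast weights sum to zero. Hence $\mathbb E\hat\Delta_{j,i_0}=\kappa_{j,i_0}vv^\top$ for scalars $\kappa_{j,i_0}$. Writing $\kappa_j=\kappa_{j,\hat\imath}$, we have
$$\mathbb E\langle\hat v,u_j\rangle=\kappa_j\rho,\qquad\mathbb E\langle u_2,u_3\rangle=\kappa_2\kappa_3\rho .$$

Let $\Sigma_{j,i}=\operatorname{Cov}X_{j,i}$ and $J_j=\max_i\hat v^\top\Sigma_{j,i}\hat v\cdot\|h^{-1}\sum_i\Sigma_{j,i}\|$. For $X\sim\mathcal N(0,\Sigma)$,
$$\operatorname{Cov}(XX^\top x)=(x^\top\Sigma x)\Sigma+\Sigma xx^\top\Sigma\preceq2(x^\top\Sigma x)\Sigma .$$
The weights lie in $[-1,1]$, so $\operatorname{Cov}u_j\preceq(2J_j/h)I$. Cauchy–Schwarz gives $|\mathbb Eu_j|^2\le J_j$. Since $u_2$ and $u_3$ are independent,
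$$\operatorname{Var}\langle\hat v,u_j\rangle\le\frac{2J_j}h,\qquad\operatorname{Var}\langle u_2,u_3\rangle\le\frac{4J_2J_3(h+n)}{h^2}.\tag{21}$$

A convex combination of independent $\chi^2_1$ variables falls below $q$ with probability at most $\sqrt{\mathrm eq}=\alpha/7$. This follows from its Laplace transform at $1/(2q)$. Apply it to the row attaining the maximum in $J_j$, and along a top eigenvector of $\sum_i\Sigma_{j,i}$. It gives $\Pr(\hat J_j<J_j)\le2\alpha/7$ for each $j$.

Now apply Chebyshev's inequality at level $\alpha/7$ to the three statistics in (21). With probability at least $1-\alpha$, the numerator of $\hat\rho$ is at most $|\kappa_2\kappa_3|\rho^2$. On the same event, its denominator is positive and at least $|\kappa_2\kappa_3|\rho$. Hence $\hat\rho\le\rho$. If $\beta_t$ is constant, then $\kappa_j=0$ and $\hat\rho=0$ on this event.

**Optimality.** We may assume $\rho_\star>0$. By Riemann integrability, uniformly in $j$ and $i_0$,
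$$\kappa_{j,i_0}=\int_0^{i_0/h}(b-\bar b)+o(1).$$
Since $b$ is not constant, $\bar\kappa=\max_s|\int_0^s(b-\bar b)|$ is positive.

The $N$ subspaces are independent of the first held-out set. Each has a $1/4$-net of size at most $9^{\lceil N/\log^2N\rceil}=\mathrm e^{o(h)}$. Bernstein's inequality and a union bound give
$$x^\top\hat\Delta_{1,i_0}x=\kappa_{1,i_0}\langle x,v\rangle^2+o_P(1),$$
uniformly over all candidates in step 3.

Every fixed triple eventually appears in the list. Theorem 4.1 therefore yields $|\kappa_1|\rho\ge\bar\kappa\rho_\star-o_P(1)$. As $|\kappa_1|\le\bar\kappa+o(1)$ and $\rho\le1$, we get $\rho\ge\rho_\star-o_P(1)$, and all three $|\kappa_j|$ stay away from zero.

Finally, $\hat J_j=O_P(\log N)$ and $h\sim N/\log N$. So the radii in step 5 and the variances in (21) vanish, and $\hat\rho-\rho\to0$ in probability. ∎

### A.8 The two guards and the white background (Corollaries 6.1–6.2)

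**Corollary 6.1.** Expanding the Stieltjes transforms at infinity gives
$$\mu(x)=ct_1,\qquad\mu(x^2)=ct_2+c^2t_1^2,\qquad\sigma(x)=ct_1+\theta .$$
We may assume $d\sigma/d\mu\in L^2(\mu)$. Bessel's inequality for the orthogonal functions $1$ and $x-ct_1$ gives the first bound. If $c<1$, then $\mu(\{0\})=1-c$ and $\sigma(\{0\})=0$. Bessel's inequality for $\mathbf 1_{x>0}$ and $(x-t_1)\mathbf 1_{x>0}$ gives (6). ∎

**Corollary 6.2.** Here $\theta=1+\bar b$ and $\nu_v=\delta_\theta$, so $\sigma$ has Stieltjes transform $m/(1+\theta m)$. Parametrise the bulk by
$$x=1+c+2\sqrt c\cos\phi,\qquad-1/m=1+\sqrt c\,\mathrm e^{i\phi},\qquad0<\phi<\pi .$$
Put $u=\bar b/\sqrt c$ and $k_u(\phi)=\sin\phi/|u-\mathrm e^{i\phi}|^2$. The density of $\sigma$ on the bulk is $k_u/(\pi\sqrt c)$.

If $u<1$, then $k_u=\sum_{j\ge0}u^j\sin((j+1)\phi)$. The bulk carries all the mass of $\sigma$, and
$$1+\chi^2_{\rm spec}=\frac2{\pi c}\int_0^\pi k_u^2\,(1+c+2\sqrt c\cos\phi)\,d\phi=\frac{1+c+2\bar b}{c-\bar b^2}.$$
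Thus $\chi^2_{\rm time}\chi^2_{\rm spec}=\operatorname{Var}(b)/(c-\bar b^2)$, which exceeds one exactly when $\int b^2>c$.

If $u=1$, the integral diverges. If $u>1$, then $k_u=u^{-2}k_{1/u}$, so the bulk carries mass only $u^{-2}$ and $\sigma\not\ll\mu$. In both cases $\chi^2_{\rm spec}=\infty$ and $\int b^2>\bar b^2\ge c$. ∎
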